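# When Continuity Can Replace Demiclosedness in a Halpern-Type Algorithm for the Split Variational Inclusion and Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract :** Boonyasri, Suantai and Charoensawan proved strong convergence of a Halpern-type algorithm for a split variational inclusion coupled with finitely many quasi-nonexpansive mappings $T_i$, assuming that each $I-T_i$ is demiclosed at the origin. For a solvable inclusion, we show that continuity of the $T_i$ can replace this assumption if and only if the solution is unique or all bounded sequences of approximate solutions are relatively compact. If this compactness fails and the space is separable, then for each solution $p$ we construct a single quasi-nonexpansive mapping $T$ with $Fix(T)=\{p\}$ and with $I-T$ of arbitrarily small Lipschitz constant. For this $T$ the algorithm fails to converge in norm for every starting point, all admissible parameters with bounded resolvent orders, and every anchor whose nearest solution of the inclusion is not $p$. In separable spaces, a second, weaker compactness condition decides whether resolvent orders adapted to the iterates can always restore convergence. Examples show that all three resulting cases occur.

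**Keywords :** split variational inclusion problem; common fixed point problem; quasi-nonexpansive mappings; demiclosedness; Halpern iteration; counterexample.

**2020 Mathematics Subject Classification :** 47H09; 47H10; 47J25.

# 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_1,B_2$ be maximal monotone mappings on $H_1,H_2$. The *split variational inclusion problem* of Moudafi [2] asks for a point of

$$\Gamma:=\{x\in H_1: 0\in B_1(x),\ 0\in B_2(Ax)\}.$$

When $B_1$ and $B_2$ are normal cone operators, this is the *split feasibility problem* of Censor and Elfving [1]. Moudafi's method iterates the mapping

$$U_{\beta,\rho}\,x:=J_\beta^{B_1}\big[x-\rho A^*(I-J_\beta^{B_2})Ax\big],$$

where $J_\beta^B=(I+\beta B)^{-1}$ is the resolvent of order $\beta$, and it converges weakly. In 2013, Chuang [4] obtained strong convergence by adding an anchor $u$, as in Halpern's method [3].

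In 2018, Boonyasri, Suantai and Charoensawan [5] added quasi-nonexpansive mappings $T_1,\dots,T_N$ on $H_1$. To find a point of $\Omega:=\Gamma\cap\bigcap_i Fix(T_i)$, they used

$$x_{n+1}=a_nu+\sum_{i=1}^N b_{n,i}T_ix_n+c_nU_nx_n,\qquad U_n:=U_{\beta_n,\rho_n}. \tag{1.1}$$

We call the parameters *admissible* when they satisfy the conditions of [5]:

- $a_n\in(0,1)$, $b_{n,i},c_n\ge0$, $a_n+\sum_i b_{n,i}+c_n=1$, $\beta_n>0$ and $0<\rho_n<2/(\|A\|^2+1)$;
- $a_n\to0$ and $\sum_n a_n=\infty$;
- each of $\{b_{n,i}\}$, $\{c_n\}$, $\{\beta_n\}$, $\{\rho_n\}$ has a positive lower limit.

By [5, Theorem 3.1], admissible parameters give $x_n\to P_\Omega u$ if $\Omega\neq\emptyset$ and every $I-T_i$ is demiclosed at the origin.

Demiclosedness is also assumed in the Halpern-type theorems of García Falset et al. [6], in those of Khatibzadeh and Mohebbi [7], even for Lipschitz mappings, and in Sulaver's recent work on vanishing parameters [8]. Barros et al. [9] replace it, in $\mathbb R^n$, by a quantitative decrease condition. The closest earlier work on removing it is that of Bauschke, Chen and Wang [10]. They gave a projection method that needs only *fixed-point closedness*, a consequence of continuity, and illustrated the gain with a subgradient projector. Their result does not say what happens to (1.1). One could hope that the resolvent term, or a good choice of anchor and parameters, makes demiclosedness unnecessary there too.

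In this paper we determine exactly when it does. Assume $\Gamma\ne\emptyset$ and define the residuals

$$R_\beta(x):=\|x-J_\beta^{B_1}x\|+\|Ax-J_\beta^{B_2}Ax\|\qquad(0<\beta<\infty),$$

$$R_\infty(x):=\operatorname{dist}(x,B_1^{-1}(0))+\operatorname{dist}(Ax,B_2^{-1}(0)).$$

For $\nu\in\{1,\infty\}$, consider the following version of Petryshyn's demicompactness [11]:

$(K_\nu)$ Every bounded sequence $\{z_k\}$ with $R_\nu(z_k)\to0$ has a strongly convergent subsequence.

Condition $(K_1)$ implies $(K_\infty)$. If $\Gamma$ is a singleton, demiclosedness can simply be dropped. Otherwise, for separable $H_1$ and continuous quasi-nonexpansive mappings with $\Omega\neq\emptyset$, there are three cases.

1. If $(K_1)$ holds, all admissible parameters give strong convergence.
2. If $(K_\infty)$ holds and $(K_1)$ fails, no admissible parameters fixed in advance work for all such mappings, however fast $\beta_n$ grows. Choosing $\beta_n$ according to $x_n$ does work.
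3. If $(K_\infty)$ fails, then for each $p\in\Gamma$ one Lipschitz mapping with $Fix(T)=\{p\}$ defeats all admissible parameters, all starting points and all anchors with $P_\Gamma u\ne p$.

The main result is the construction behind the third case, Theorem 3.2. The mapping is chosen first, so even full knowledge of it does not help in selecting the parameters. The set of bad anchors is as large as possible, since $P_\Gamma u=p$ always gives convergence. We know of no earlier example of this kind, even for the ordinary Halpern iteration.

The construction draws on three known ideas. Lin and Sternfeld [12] obtained Lipschitz mappings without fixed points from noncompactness. A curve passing through an orthonormal sequence underlies Hundal's example [13]. Infinite tubes were used to avoid critical points by Azagra and Jiménez-Sevilla [14]. Here the mapping must also reduce the distance to $p$, withstand the resolvent steps, and serve for all anchors at once.

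# 2 Preliminaries

Throughout, $\Gamma\neq\emptyset$. We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The metric projection onto a nonempty closed convex set $C$ is $P_C$. It is characterized by $\langle x-P_Cx,\,y-P_Cx\rangle\le0$ for $y\in C$, and both $P_C$ and $I-P_C$ are nonexpansive.

A mapping $T$ is *quasi-nonexpansive* if it has a fixed point and $\|Tx-q\|\le\|x-q\|$ for all $x$ and all $q\in Fix(T)$. The set $Fix(T)$ is then closed and convex. The mapping is *fixed-point closed* [10] if $z_k\to z$ and $z_k-Tz_k\to0$ imply $Tz=z$. Demiclosedness of $I-T$ at the origin is the same implication with $z_k\rightharpoonup z$.

**Lemma 2.1.** [15, Chapters 4 and 23] *Let $B$ be maximal monotone with $B^{-1}(0)\neq\emptyset$. Then $J_\beta^B$ and $I-J_\beta^B$ are firmly nonexpansive, $Fix(J_\beta^B)=B^{-1}(0)$, and $I-J_\beta^B$ is demiclosed at the origin. Moreover, $J_\beta^Bx\to P_{B^{-1}(0)}x$ as $\beta\to\infty$.*

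**Lemma 2.2.** *Let $\beta>0$, $0<\rho<2/(\|A\|^2+1)$ and $U=U_{\beta,\rho}$.*

(i) *We have $\min\{1,\beta\}R_1\le R_\beta\le\max\{1,\beta\}R_1$, and $R_\beta(x)$ increases to $R_\infty(x)$ as $\beta\to\infty$. If $z_k\rightharpoonup z$ and $R_1(z_k)\to0$, then $z\in\Gamma$.*

(ii) *$U$ is nonexpansive and $\|Ux-x\|\le R_\beta(x)$.*

(iii) *$\|Ux-q\|^2\le\|x-q\|^2-\rho^2R_\beta(x)^2/8$ for $q\in\Gamma$.*

(iv) *Suppose that $0\in\Gamma$ and $\|x\|\le M$. Let $v$ be a convex combination of points of $\Gamma$ and of points $v_i$ with $\|v_i\|\le M$ and $R_\beta(v_i)\le\eta$. Then $\|Ux-v\|^2\le\|x-v\|^2+4M\eta$.*

*Proof.* (i) For $\beta\le\beta'$, put $w=x-J^B_\beta x$ and $w'=x-J^B_{\beta'}x$. Monotonicity gives $\langle w/\beta-w'/\beta',\,w'-w\rangle\ge0$. Hence

$$(\|w'\|-\|w\|)(\|w\|/\beta-\|w'\|/\beta')\ge0,$$

so $\|w\|\le\|w'\|\le(\beta'/\beta)\|w\|$. The rest follows from Lemma 2.1.

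(ii) Put $Qx=(I-J_\beta^{B_2})Ax$ and $Fx=x-\rho A^*Qx$. Note that $\rho\|A\|\le1$ and $2-\rho\|A\|^2\ge\rho$. Firm nonexpansiveness gives, as in [4],

$$\|Fx-Fy\|^2\le\|x-y\|^2-\rho^2\|Qx-Qy\|^2.$$

Thus $U=J_\beta^{B_1}F$ is nonexpansive. The bound on $\|Ux-x\|$ follows from $\|Ux-J_\beta^{B_1}x\|\le\|Qx\|$.

(iii) The last display and firm nonexpansiveness of $J_\beta^{B_1}$ give

$$\|Ux-q\|^2\le\|x-q\|^2-\rho^2\|Qx\|^2-\|Fx-Ux\|^2.$$

Since $I-J_\beta^{B_1}$ is nonexpansive, $R_\beta(x)\le\|Fx-Ux\|+2\|Qx\|$. Apply the Cauchy–Schwarz inequality and $1+4/\rho^2\le8/\rho^2$.

(iv) The expression $\|Ux-v\|^2-\|x-v\|^2$ is affine in $v$ and nonpositive on $\Gamma$. At $v_i$ it is at most $4M\eta$, because $\|Ux-v_i\|\le\|x-v_i\|+\eta$ and both distances are at most $2M$. □

**Lemma 2.3.** [16] *Let $s_n\ge0$ and $s_{n+1}\le(1-a_n)s_n+a_n\sigma_n$, where $a_n\in(0,1)$, $\sum a_n=\infty$ and $\limsup\sigma_n\le0$. Then $s_n\to0$.*

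**Lemma 2.4.** *If $(K_\nu)$ fails, there are $z\in\Gamma$ and $d>0$ with the following property. For every finite-dimensional subspace $F$ and every $\eta>0$, some unit vector $e\perp F$ satisfies $R_\nu(z+de)\le\eta$.*

*Proof.* Take a bounded sequence with $R_\nu(z_k)\to0$ and no convergent subsequence. We may assume $z_k\rightharpoonup z$ and $\|z_k-z\|\to d>0$. By Lemma 2.2(i), $z\in\Gamma$. Since $P_F(z_k-z)\to0$, the normalizations $f_k$ of $P_{F^\perp}(z_k-z)$ satisfy $\|z+df_k-z_k\|\to0$. As $R_\nu$ is Lipschitz, $R_\nu(z+df_k)\to0$. □

We now prepare the building block of the counterexample. Let $\{e_j\}_{j\ge0}$ be orthonormal in a Hilbert space $H$, with closed span $Y$. For $t\in[j,j+1]$, put

$$e(t)=\cos\frac{\pi(t-j)}2\,e_j+\sin\frac{\pi(t-j)}2\,e_{j+1}. \tag{2.1}$$

For $t\ge0$, let $\theta(t)=5-2^{2-t}$ and $k(t)=\theta(t)e(t)$. Define

$$\psi_t(\xi)=\|\xi-k(t)\|^2-1-\tfrac14\theta(t)^2,\qquad \Psi(\xi)=\min\Big\{0,\ \inf_{t\ge0}\psi_t(\xi)\Big\}.$$

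Since $1\le\theta<5$, the function $\Psi$ is $6$-Lipschitz and takes values in $[-8,0]$. If $\|\xi\|\ge8$, then $\psi_t(\xi)>1$ for all $t$, so $\Psi(\xi)=0$.

The next lemma gives a mapping that can increase the norm only by decreasing $\Psi$.

**Lemma 2.5.** *There are absolute constants $L\ge1$ and $\gamma_0\ge\gamma_1\ge\dots>0$ with the following property. For any $H$ and $\{e_j\}$ as above, there are $L$-Lipschitz mappings $S:H\to H$ and $h:H\to[0,L]$ such that, for every $\xi$:*

(i) *$S\xi\in\lambda\xi+Y$ for some $\lambda\in[0,1]$;*

(ii) *$\|S\xi\|^2<\|\xi\|^2+h(\xi)$;*

(iii) *if $\Psi(\xi)=0$, then $h(\xi)=0$;*

(iv) *if $\Psi(\xi)<0$, there is $t\ge0$ with $\Psi(\xi)=\psi_t(\xi)$ and*

$$\psi_t(S\xi)\le\psi_t(\xi)-h(\xi)/8-\gamma_{\lfloor t\rfloor}.$$

*Proof.* If $|s-t|\ge2$, then $k(s)\perp k(t)$ and $\theta(s)^2+\theta(t)^2\ge17$. Hence

$$\psi_s(\xi)+\psi_t(\xi)\ge\tfrac14\big(\theta(s)^2+\theta(t)^2\big)-2>2. \tag{2.2}$$

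In particular, $\{t\ge0:\psi_t(\xi)\le1\}$ is compact.

Add an index $*$ with $\psi_*=0$, and call $t\in[0,\infty)\cup\{*\}$ *active* at $\xi$ if $\psi_t(\xi)=\Psi(\xi)$. Active indices exist. Let $C(\xi)$ be the convex hull of the points $k(t)$ and $\frac45k(t)$ for active real $t$, together with $0$ if $*$ is active. This is a compact subset of a finite-dimensional space.

**Step 1. We show that $\xi\notin C(\xi)$.** Otherwise

$$\xi=\sum_{i=1}^l\lambda_ik(t_i),$$

where $t_1<\dots<t_l$ are active and $\lambda_i>0$, and where $\sum\lambda_i\ge\frac45$ if $\Psi(\xi)<0$. Since $\Psi(0)\le\psi_0(0)=-\frac14$, we have $l\ge1$.

By (2.1), the one-sided derivatives of $e$ satisfy $\langle e(s),e'_+(t)\rangle\ge0$ for $s\ge t$, and $\langle e(s),e'_-(t)\rangle\le0$ for $s\le t$. The one-sided derivatives of $t\mapsto\psi_t(\xi)$ are

$$2\theta'(t)\big(\tfrac34\theta(t)-\langle\xi,e(t)\rangle\big)-2\theta(t)\langle\xi,e'_\pm(t)\rangle.$$

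Minimality at $t_1$ and $t_l$ therefore gives

$$\langle\xi,e(t_1)\rangle\le\tfrac34\theta(t_1),\qquad\text{and}\qquad \langle\xi,e(t_l)\rangle\ge\tfrac34\theta(t_l)\ \text{ if }t_l>0. \tag{2.3}$$

The number $2\theta(t)\langle\xi,e(t)\rangle-\frac34\theta(t)^2$ is the same for all active real $t$. If $l\ge2$, then by (2.3) it is at most $\frac34\theta(t_1)^2$ and at least $\frac34\theta(t_l)^2$. This is impossible, as $\theta$ is strictly increasing.

Thus $\xi=\lambda_1k(t_1)$. By (2.3), $\lambda_1\le\frac34$, with equality if $t_1>0$. If $t_1=0$, then $\theta(t_1)=1$. In both cases

$$\Psi(\xi)=\big((1-\lambda_1)^2-\tfrac14\big)\theta(t_1)^2-1<0.$$

This forces $\lambda_1\ge\frac45$, a contradiction.

**Step 2. A common direction of descent.** Put $\phi_*(\xi,y)=\|\xi\|^2-\|y\|^2$ and, for real $t$,

$$\phi_t(\xi,y)=\min\big\{\psi_t(\xi)-\psi_t(y),\ \ \|\xi\|^2+4\psi_t(\xi)-\|y\|^2-4\psi_t(y)\big\}.$$

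Each $\phi_t(\xi,\cdot)$ is concave and vanishes at $\xi$. For $\|y\|\le5$, define

$$g(\xi,y)=\min\Big\{1,\ \inf_{t\in[0,\infty)\cup\{*\}}\max\{\psi_t(\xi)-\Psi(\xi),\ \phi_t(\xi,y)\}\Big\}\in[0,1].$$

The function $g$ equals $1$ for $\|\xi\|\ge8$, and the functions defining it are uniformly Lipschitz on bounded sets. So $g$ is Lipschitz with an absolute constant.

By Step 1, the point $y=P_{C(\xi)}\xi$ is strictly closer than $\xi$ to every point of $C(\xi)$. The function $\|\cdot\|^2+4\psi_t$ differs from $5\|\cdot-\frac45k(t)\|^2$ by a constant. Hence $\phi_t(\xi,y)>0$ for all active $t$. The maximum in the definition of $g(\xi,y)$ is thus positive for every index. It is continuous in real $t$ and exceeds $1$ outside a compact set. Therefore $g(\xi,y)>0$.

Fix, once and for all, an enumeration $\{y_i\}_{i\geq1}$ of the finite rational combinations of the $e_j$ with norm at most $5$. Set

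$$S\xi=\xi+\sum_i2^{-i}g(\xi,y_i)(y_i-\xi),\qquad \mu(\xi)=\sum_i2^{-i}g(\xi,y_i)^2,$$

$$h(\xi)=\max\{0,\ \|S\xi\|^2-\|\xi\|^2+\mu(\xi)\}.$$

By density, $\mu>0$ everywhere. This gives (ii), and (i) is clear. On $\{\|\xi\|\ge8\}$, the mapping $S$ is constant and $h=0$. So an absolute constant $L$ as in the statement exists.

If $t$ is active and $g(\xi,y_i)>0$, then $\phi_t(\xi,y_i)\ge g(\xi,y_i)$. Concavity yields $\phi_t(\xi,S\xi)\ge\mu(\xi)$. For $t=*$, this is (iii). For active real $t$, it gives

$$\psi_t(\xi)-\psi_t(S\xi)\ge\max\{\mu(\xi),h(\xi)/4\}\ge\mu(\xi)/2+h(\xi)/8. \tag{2.4}$$

**Step 3. Uniformity.** Let $Z_j=\{\xi:\min_{j\le t\le j+1}\psi_t(\xi)\le0\}$, a closed bounded set. By (2.2), the indices $t\ge j+3$ affect neither $\Psi$ nor $g$ on $Z_j$. Thus, on $Z_j$, the value $\mu(\xi)$ depends only on $\|\xi\|$ and on $\langle\xi,e_i\rangle$ for $i\le j+3$. The same data determine membership in $Z_j$.

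Consequently, $\inf_{Z_j}\mu$ is the minimum of $\mu$ on the compact set $Z_j\cap\operatorname{span}\{e_0,\dots,e_{j+4}\}$. It is positive and independent of $H$ and $\{e_j\}$. With $\gamma_j=\frac12\min_{i\le j}\inf_{Z_i}\mu$, part (iv) follows from (2.4). □

# 3 Main Results

We begin with the sufficient conditions. Their proof is a short adaptation of that in [5].

**Theorem 3.1.** *Let $T_1,\dots,T_N$ be quasi-nonexpansive with $\Omega\ne\emptyset$, and let $\{x_n\}$ be generated by (1.1) with admissible parameters. Then $x_n\to P_\Omega u$ in each of the following cases:*

(a) *$P_\Gamma u\in\Omega$, which holds in particular if $\Gamma$ is a singleton;*

(b) *the $T_i$ are fixed-point closed and $(K_1)$ holds;*

(c) *the $T_i$ are fixed-point closed, $(K_\infty)$ holds, and*

$$R_{\beta_n}(x_n)\ge\tfrac12R_\infty(x_n)\quad\text{for all }n; \tag{3.1}$$

(d) *$x_n\rightharpoonup P_\Omega u$.*

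*Proof.* Let $\bar x=P_\Omega u$. Since $\|x_{n+1}-\bar x\|\le a_n\|u-\bar x\|+(1-a_n)\|x_n-\bar x\|$, the sequence is bounded. Put

$$\Theta_n=\tfrac18c_n\rho_n^2R_{\beta_n}(x_n)^2+c_n\sum_ib_{n,i}\|T_ix_n-U_nx_n\|^2,$$

$$\sigma_n=2\langle u-\bar x,x_{n+1}-\bar x\rangle-\Theta_n/a_n.$$

Use $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ with $y=a_n(u-\bar x)$, the identity for the squared norm of a convex combination, and Lemma 2.2(iii). They give

$$\|x_{n+1}-\bar x\|^2\le(1-a_n)\|x_n-\bar x\|^2+a_n\sigma_n.$$

By Lemma 2.3, it suffices to prove $\limsup\sigma_n\le0$. This is immediate in case (d).

Suppose that $\sigma_n\ge\sigma>0$ along a subsequence, on which we may assume $x_n\rightharpoonup z$. Along it, $\Theta_n=O(a_n)\to0$. Hence $R_{\beta_n}(x_n)$, $x_n-U_nx_n$, $x_n-T_ix_n$ and $x_{n+1}-x_n$ all tend to zero. It follows that $R_1(x_n)\to0$, that $z\in\Gamma$, and that

$$\langle u-\bar x,z-\bar x\rangle>0.$$

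In case (a), this contradicts $\bar x=P_\Gamma u$. In cases (b) and (c), a further subsequence converges strongly. Then $z\in\Omega$, which contradicts $\bar x=P_\Omega u$. □

By Lemma 2.2(i), once $x_n$ is known, (3.1) holds for all sufficiently large $\beta_n\ge1$. Checking it requires information about the distances to the zero sets.

**Theorem 3.2.** *Let $H_1$ be separable, let $\nu\in\{1,\infty\}$, and suppose that $(K_\nu)$ fails. For every $p\in\Gamma$ and $\varepsilon>0$, there is a quasi-nonexpansive mapping $T:H_1\to H_1$ such that $Fix(T)=\{p\}$, $I-T$ is $\varepsilon$-Lipschitz, and the following holds.*

*Let $\{x_n\}$ be generated by (1.1) with $T_1=\dots=T_N=T$, any $u,x_1\in H_1$, and any admissible parameters. If $\nu=1$, assume also that $\sup_n\beta_n<\infty$. If $P_\Gamma u\ne p$, then $\{x_n\}$ has no strong limit and does not converge weakly to $p$.*

*Proof.* Replacing $B_1,B_2$ by $B_1(\cdot+p)$, $B_2(\cdot+Ap)$ translates the problem and the iteration. So we may assume $p=0$.

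The mapping will be defined on spherical shells shrinking to $0$. The interior of each sufficiently small shell will act as a barrier to convergence.

**Step 1. Choice of the data.** Take $z,d$ from Lemma 2.4. Let $\{q_i'\}$ list each point of a countable dense subset of $\Gamma$ infinitely often. Then the points $q_i=(1-1/i)q_i'+z/i$ are dense in $\Gamma$. Put

$$D_m=\operatorname{conv}\{0,q_1,\dots,q_m\},\qquad \kappa_m=\frac1{m(1+\max_{i\le m}\|q_i\|)}.$$

Collecting the coefficients of $z$ shows that every $w\in D_m$ has the form

$$w=(1-\sigma)w'+\sigma z,\qquad w'\in\Gamma,\quad \kappa_m\|w\|\le\sigma\le1. \tag{3.2}$$

Let $\alpha_m=2^{-m^2}$ for $m\ge0$. For $m\ge1$, define

$$X_m=\{x:\alpha_m<\|x\|\le\alpha_{m-1}\},\qquad \Lambda_m=8m/\alpha_m^2,\qquad \eta_m=2^{-m-3}\alpha_m^2,$$

$$\chi_m(x)=\max\Big\{0,\ \min\Big\{1,\ \frac{\|x\|}{\alpha_m}-1,\ 2-\frac{2\|x\|}{\alpha_{m-1}}\Big\}\Big\}.$$

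The function $\chi_m$ vanishes off the interior of $X_m$, and equals $1$ when $2\alpha_m\le\|x\|\le\alpha_{m-1}/2$. As a function of $\|x\|$, its slope is at most $2/\|x\|$ in absolute value. As a function of $\|x\|^2$, it is therefore $\alpha_m^{-2}$-Lipschitz.

Choose $r_m>0$ so that

$$16r_m\le\alpha_m\min\{1,\kappa_md\},\qquad 2Lr_m\le\alpha_m^2,\qquad 8\Lambda_mr_m\le\eta_m. \tag{3.3}$$

For each $m$, Lemma 2.4 gives inductively an orthonormal sequence $\{e_{m,j}\}_{j\ge0}$, orthogonal to $D_m$, with

$$R_\nu(z+de_{m,j})\le r_m^2\gamma_j/m. \tag{3.4}$$

Let $\Psi_m,S_m,h_m$ be the objects of Lemma 2.5 for this sequence.

**Step 2. Construction of $T$.** Define

$$\xi_m(x)=\frac{x-P_{D_m}x}{r_m},\qquad V_mx=P_{D_m}x+r_mS_m\xi_m(x),\qquad s_m(x)=\frac{r_m^2}{\alpha_m^2}\,h_m(\xi_m(x)).$$

The mapping $V_m$ is $(1+L)$-Lipschitz. By (3.3), $s_m$ is $\frac12$-Lipschitz with values in $[0,\frac12]$.

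For $q\in D_m$, the vector $P_{D_m}x-q$ is orthogonal to every $e_{m,j}$ and has nonnegative inner product with $\xi_m(x)$. Expanding the squares and using Lemma 2.5(i) and (ii), we obtain

$$\|V_mx-q\|^2<\|x-q\|^2+\alpha_m^2s_m(x)\qquad(q\in D_m). \tag{3.5}$$

For $q=0$ and $x\in X_m$, this gives $\|V_mx\|^2<(1+s_m(x))\|x\|^2$. Hence

$$(1-s_m(x))\|V_mx\|<\|x\|,\qquad \|V_mx\|\le2\|x\|\le2\qquad(x\in X_m). \tag{3.6}$$

Put

$$Wx=\chi_m(x)(1-s_m(x))V_mx\qquad(x\in X_m),$$

and $Wx=0$ if $x=0$ or $\|x\|>1$. Then $\|Wx\|<\|x\|$ for $x\ne0$. Along segments in a shell, the product rule bounds the Lipschitz constant of $W$ by $4+1+(1+L)$. Since $W$ vanishes on the boundary spheres and is continuous at $0$, it is $(L+6)$-Lipschitz on $H_1$. Let

$$T=(1-\lambda)I+\lambda W,\qquad \lambda=\min\{\tfrac12,\ \varepsilon/(L+7)\}.$$

Then $I-T$ is $\varepsilon$-Lipschitz, $T0=0$, and $\|Tx\|<\|x\|$ for $x\neq0$.

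**Step 3. A potential function.** Set

$$E_m(x)=\Lambda_mr_m^2\Psi_m(\xi_m(x)),\qquad E=\sum_m\chi_mE_m.$$

By (3.3), $E_m$ is $\eta_m$-Lipschitz with values in $[-\eta_m,0]$. In particular, $-\|x\|^2\le E(x)\le0$. Since $\sum_m\eta_m\alpha_m^{-2}=\frac18$, for all $x,x'$ we have

$$E(x')-E(x)\le\tfrac18\big|\|x'\|^2-\|x\|^2\big|+\sum_m\chi_m(x)\big(E_m(x')-E_m(x)\big). \tag{3.7}$$

Consequently,

$$E(x')-E(x)\le\tfrac18\big(\|x\|+\|x'\|+\|x\|^2\big)\|x'-x\|. \tag{3.8}$$

Now fix $u,x_1$ and parameters as in the statement, with $P_\Gamma u\ne0$. **Suppose that $x_n\to0$.**

Since $P_\Gamma u\neq0$, some $q=q_i$ satisfies $\langle u,q\rangle>0$. Put $\omega=\langle u,q\rangle/2$ and $\delta_0=\langle u,q\rangle/\|u\|$. For $\delta\in\{0,\delta_0\}$, define

$$\ell_\delta(x)=\|q\|^2-\|x-q\|^2-\delta\|x\|,\qquad G_\delta(x)=\ell_\delta(x)-\|x\|^2-E(x).$$

With $b_n=\lambda\sum_ib_{n,i}$, the iteration reads

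$$x_{n+1}=x_n'+a_n(u-x_n),\qquad x_n'=(1-b_n)y_n+b_nWx_n,$$

where $y_n$ lies on the segment from $x_n$ to $U_nx_n$. Here $b_n\le\frac12$ and $\liminf b_n>0$. Let

$$\tau_n=b_n\Big(1-\sum_m\chi_m(x_n)\Big)\in[0,\tfrac12].$$

**Step 4. We show that, for all large $n$ and both values of $\delta$,**

$$G_\delta(x_n')\ge(1-\tau_n)G_\delta(x_n). \tag{3.9}$$

Both sides vanish if $x_n=0$. Otherwise $x_n\in X_m$, where $m\to\infty$ as $n\to\infty$. By Lemma 2.2(i), there is $C$ with $R_{\beta_n}\le CR_\nu$ for all $n$. This is where $\sup\beta_n<\infty$ is used when $\nu=1$. Put $M=1+\|z\|+d$. For large $n$,

$$q\in D_m,\qquad m\ge2+\|q\|^2,\qquad 4MC/m\le b_n. \tag{3.10}$$

Fix such an $n$. Write $x,x',y,b,\tau$ without the index $n$, and write $r,\xi,s,\chi$ for $r_m,\xi_m(x),s_m(x),\chi_m(x)$. Thus

$$x'=(1-b)y+b\chi(1-s)V_mx,\qquad \tau=b(1-\chi).$$

By (3.6), $\|x'\|\le(1-\tau)\|x\|$. So $\Delta:=\|x\|^2-\|x'\|^2$ satisfies

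$$\Delta\ge\tfrac32\tau\|x\|^2,\qquad \|x'\|^2\le(1-\tau)\|x\|^2-\Delta/3. \tag{3.11}$$

By (3.5) and convexity,

$$\|(1-s)V_mx-q\|^2\le\|x-q\|^2+s(1+\|q\|^2).$$

The function $\ell_\delta$ is concave and vanishes at $0$. Also $\ell_\delta(y)\ge\ell_\delta(x)$, because $0,q\in\Gamma$. With (3.6), these facts give

$$\ell_\delta(x')\ge(1-\tau)\ell_\delta(x)-b\chi s(1+\|q\|^2). \tag{3.12}$$

The loss in (3.12) will be covered by a decrease of $E$. Let $\hat x=(1-b)y+bV_mx$. We claim that

$$E_m(\hat x)\le E_m(x)-bms. \tag{3.13}$$

If $\Psi_m(\xi)=0$, then $s=0$ and $E_m(x)=0$, so the claim holds. Otherwise take $t$ from Lemma 2.5(iv). Put $j=\lfloor t\rfloor$, $w=P_{D_m}x$ and $v=w+rk(t)$, where $k$ is the curve belonging to $\{e_{m,j}\}_j$. Consider the convex function

$$f(\cdot)=\|\cdot-v\|^2-r^2\big(1+\theta(t)^2/4\big).$$

Since $k(t)\perp D_m$, for every $x^\circ$ the point $P_{D_m}x^\circ+rk(t)$ is the nearest point to $x^\circ$ in $D_m+rk(t)$. Hence $E_m\le\Lambda_mf$ everywhere, with equality at $x$. By Lemma 2.5(iv),

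$$f(V_mx)\le f(x)-\alpha_m^2s/8-r^2\gamma_j. \tag{3.14}$$

As $\Psi_m(\xi)<0$, we have $\|x-w\|<8r$, and so $\|w\|\ge\alpha_m/2$. By (3.3), the coefficient $\sigma$ in (3.2) satisfies $\sigma d\ge8r$. The two coefficients of $rk(t)$ are nonnegative, with sum at most $5\sqrt2\,r<8r$. Therefore $v$ is a convex combination of

$$w',\quad z,\quad z+de_{m,j},\quad z+de_{m,j+1}.$$

Lemma 2.2(iv), (3.4), (3.10) and convexity of $f$ now give

$$f(y)\le f(x)+4MCr^2\gamma_j/m\le f(x)+br^2\gamma_j.$$

Together with (3.14), this yields $f(\hat x)\le f(x)-b\alpha_m^2s/8$. Multiplying by $\Lambda_m$ proves (3.13).

Next, $\|x'-\hat x\|\le2(\tau+b\chi s)$ by (3.6), and $2\eta_m\le\|x\|^2/8\le1$. From (3.7), (3.13) and (3.11),

$$\begin{aligned}E(x')&\le E(x)+\Delta/8-b\chi sm+2\eta_m(\tau+b\chi s)\\&\le(1-\tau)E(x)+\Delta/8+\Delta/12-b\chi s(m-1),\end{aligned}$$

where we also used $E(x)\le0$. Combining this with (3.11) and (3.12), we get

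$$G_\delta(x')-(1-\tau)G_\delta(x)\ge\Delta/8+b\chi s(m-2-\|q\|^2)\ge0.$$

This proves (3.9).

**Step 5. The barrier.** We have

$$G_\delta(x)=2\langle x,q\rangle-\delta\|x\|-2\|x\|^2-E(x).$$

Since $x_n,x_n'\to0$, inequality (3.8) gives

$$G_\delta(x_{n+1})-G_\delta(x_n')\ge a_n\big(2\langle u,q\rangle-\delta\|u\|-o(1)\big).$$

Thus, for all large $n$ and $\delta\in\{0,\delta_0\}$,

$$G_\delta(x_{n+1})\ge(1-\tau_n)G_\delta(x_n)+\omega a_n. \tag{3.15}$$

While $G_{\delta_0}(x_n)\le0$, it increases by at least $\omega a_n$ per step. Since $\sum a_n=\infty$, it becomes positive, and by (3.15) it stays positive. Put $g_n=G_0(x_n)$. There is then $n_1$ such that, for $n\ge n_1$,

$$\delta_0\|x_n\|<g_n\le2\|q\|\,\|x_n\|,\qquad g_{n+1}\ge(1-\tau_n)g_n. \tag{3.16}$$

Since $\alpha_m\to0$ and $\alpha_{m-1}/\alpha_m\to\infty$, we can fix $m$ such that $\zeta:=4\|q\|\alpha_m$ satisfies

$$\zeta\le g_{n_1},\qquad 2\zeta/\delta_0\le\alpha_{m-1}/2.$$

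If $g_n\ge2\zeta$, then $g_{n+1}\ge\zeta$. If $\zeta\le g_n<2\zeta$, then (3.16) gives $2\alpha_m\le\|x_n\|\le\alpha_{m-1}/2$. In that case $\tau_n=0$, so $g_{n+1}\ge g_n\ge\zeta$.

By induction, $g_n\ge\zeta$ for all $n\ge n_1$. By (3.16), this contradicts $x_n\to0$.

**Step 6. Conclusion.** We have shown that $x_n\not\to0$. By Theorem 3.1(d), $\{x_n\}$ does not converge weakly to $0$ either. Finally,

$$\|x_{n+1}\|\le a_n\|u\|+\|x_n\|-\Big(\sum_ib_{n,i}\Big)\big(\|x_n\|-\|Tx_n\|\big).$$

So a strong limit $x^*$ would satisfy $\|Tx^*\|=\|x^*\|$, and hence $x^*=0$. Therefore no strong limit exists. □

For $\nu=1$, Theorem 3.2 assumes that $\{\beta_n\}$ is bounded, and Theorem 3.1(c) shows that this assumption cannot always be omitted. The next result shows that an unbounded sequence fixed in advance is still not enough.

**Theorem 3.3.** *Suppose that $\Gamma$ has more than one point and $(K_1)$ fails. For any admissible parameters, there are $p\in\Gamma$, $u=x_1\in\Gamma$, and a continuous quasi-nonexpansive mapping $T$ with $Fix(T)=\{p\}$, such that the sequence (1.1) with $T_1=\dots=T_N=T$ has no strongly convergent subsequence.*

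*Proof.* Take $z,d$ from Lemma 2.4 and choose $p\in\Gamma\setminus\{z\}$. Translate so that $p=0$. Put $u=x_1=z$ and $b_n=\sum_ib_{n,i}$. We first construct points with

$$x_{n+1}=a_nz+b_ny_n+c_nU_nx_n,\qquad \|y_n\|<\|x_n\|. \tag{3.17}$$

Let $\lambda_1=1$ and $\lambda_{n+1}=a_n+b_n/2+c_n\lambda_n$. Then

$$\lambda_{n+1}-\tfrac12=a_n/2+c_n(\lambda_n-\tfrac12).$$

Since $\limsup c_n<1$, we have $\frac12<\lambda_n\le1$ and $\lambda_n\to\frac12$. Choose $n_0$ such that $\lambda:=\lambda_{n_0}\le\frac34$, that $\lambda<\lambda_n$ for $n<n_0$, and that $300a_n\le b_n$ for $n\ge n_0$. Set $x_n=\lambda_nz$ for $n\le n_0$ and $y_n=z/2$ for $n<n_0$. These $x_n$ lie in $\Gamma$, so (3.17) holds for $n<n_0$.

Choose $\varphi\in(0,\frac14]$ with $\|z\|\tan\varphi\le d/2$. For an orthonormal sequence $\{e_j\}$ orthogonal to $z$, to be specified, let $e(t)$ be given by (2.1). Put

$$w(t)=\lambda\big(\cos\varphi_t\;z+\|z\|\sin\varphi_t\;e(t)\big),\qquad \varphi_t=\min\{t,\varphi\}.$$

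This curve starts at $x_{n_0}$, is injective and $\frac32\|z\|$-Lipschitz, and has constant norm $\lambda\|z\|$. For $n\ge n_0$, let $x_n=w(t_n)$, where $t_n=\sum_{i=n_0}^{n-1}a_i$.

If $t_n\in[j,j+1]$, then $x_n$ is a convex combination of $0$, $z$, $z+de_j$ and $z+de_{j+1}$. Each $j$ occurs for only finitely many $n$. By Lemma 2.4 and Lemma 2.2(i) and (iv), the latter with $x=v=x_n$, we can choose the $e_j$ so that

$$\|U_nx_n-x_n\|\le a_n\|z\|/8\qquad(n\ge n_0).$$

For $n\ge n_0$, define $y_n$ by the equation in (3.17), that is,

$$b_n(y_n-x_n)=x_{n+1}-x_n-a_n(z-x_n)-c_n(U_nx_n-x_n).$$

The right side has norm at most $4a_n\|z\|$. Since $\langle x_{n+1}-x_n,x_n\rangle\le0$, its inner product with $x_n$ is at most

$$-a_n\lambda\big(\cos\varphi-\lambda-\tfrac18\big)\|z\|^2\le-a_n\|z\|^2/32.$$

Hence

$$\|y_n\|^2-\|x_n\|^2\le\frac{a_n}{b_n}\|z\|^2\Big(\frac{16a_n}{b_n}-\frac1{16}\Big)<0,$$

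and (3.17) holds for all $n$.

We have $x_n\rightharpoonup\lambda\cos\varphi\;z$, while $\|x_n\|=\lambda\|z\|$ for $n\ge n_0$. So no subsequence converges strongly.

Repetitions among the $x_n$ can occur only for $n<n_0$, where all $y_n$ agree. Around the distinct points $x_n$, choose pairwise disjoint closed balls with radii $\epsilon_n\to0$ and $0<\epsilon_n<\|x_n\|-\|y_n\|$. This family is locally finite. Define

$$Tx=(1-\|x-x_n\|/\epsilon_n)\,y_n$$

on the ball around $x_n$, and $Tx=0$ elsewhere. Then $T$ is continuous, $T0=0$, $\|Tx\|<\|x\|$ for $x\neq0$, and $Tx_n=y_n$. □

Fix $A,B_1,B_2$ and $N$. By a *continuous instance* we mean continuous quasi-nonexpansive mappings $T_1,\dots,T_N$ with $\Omega\neq\emptyset$, together with points $u,x_1$. A choice of parameters *solves* the instance if $x_n\to P_\Omega u$.

**Corollary 3.4.** *The following are equivalent:*

(a) *$\Gamma$ is a singleton or $(K_1)$ holds;*

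(b) *every admissible choice of parameters solves every continuous instance;*

(c) *some admissible choice of parameters solves every continuous instance.*

*If $H_1$ is separable, the following are also equivalent to each other:*

(d) *$\Gamma$ is a singleton or $(K_\infty)$ holds;*

(e) *every continuous instance is solved by some admissible parameters, which may depend on the instance.*

*Proof.* Theorem 3.1(a) and (b) give (a)⇒(b). The implication (b)⇒(c) is trivial, and Theorem 3.3 gives (c)⇒(a).

For (d)⇒(e), choose $\beta_n\ge1$ successively to satisfy (3.1), and use Theorem 3.1(a) or (c). For (e)⇒(d), use Theorem 3.2 with $\nu=\infty$ and $u\in\Gamma\setminus\{p\}$. □

# 4 Examples

We now show that all three cases of the introduction occur, even with the same one-dimensional solution set.

Let $H_1=H_2=\ell^2$ with orthonormal basis $\{f_k\}_{k\ge0}$. Let $P$ be the orthogonal projection onto $f_0^\perp$. Define $K$ by $Kf_0=0$ and $Kf_k=f_k/k$ for $k\ge1$. Take $B_1=0$. Each row of Table 1 has $\Gamma=\mathbb Rf_0$.

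Table 1: Three split inclusions with the same solution set

| $A$ | $B_2$ | Residuals ($k\ge1$) | $(K_1)$ | $(K_\infty)$ |
|---|---|---|---|---|
| $P$ | $I$ | $R_1(x)=\lVert Px\rVert/2$ | holds | holds |
| $P$ | $K$ | $R_1(f_k)=1/(k+1)$, $\;R_\infty(x)=\lVert Px\rVert$ | fails | holds |
| $K$ | $I$ | $R_\infty(f_k)=1/k$ | fails | fails |

In the first row, continuity can replace demiclosedness. In the second row it cannot, but every continuous instance is solved by admissible parameters satisfying (3.1), which here reads

$$\sum_{k\ge1}\Big(\frac{\beta_n}{\beta_n+k}\Big)^2\langle x_n,f_k\rangle^2\ge\frac14\sum_{k\ge1}\langle x_n,f_k\rangle^2.$$

In the third row, Theorem 3.2 gives a Lipschitz quasi-nonexpansive mapping with $Fix(T)=\{0\}$ for which (1.1) has no strong limit whenever $\langle u,f_0\rangle\ne0$, for every starting point and all admissible parameters.

The last two rows both express the equation $Kx=0$. Whether the algorithm can be repaired by its parameters thus depends on how the equation is divided between $A$ and $B_2$.

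Finally, take $A=0$ and $B_1=B_2=0$, so that $\Gamma=\ell^2$ and $U_n=I$. Let $T$ be given by Theorem 3.2 with $p=0$ and $\nu=\infty$, and put $\widetilde T=(I+T)/2$. This mapping is $(1+\varepsilon)$-Lipschitz and strongly quasi-nonexpansive, with $Fix(\widetilde T)=\{0\}$. Taking $N=1$ and $b_{n,1}=c_n=(1-a_n)/2$ shows that the ordinary Halpern iteration

$$x_{n+1}=a_nu+(1-a_n)\widetilde Tx_n$$

has no strong limit for any $u\ne0$, any $x_1$, and any $a_n\in(0,1)$ with $a_n\to0$ and $\sum a_n=\infty$.
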